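# How Much Structure Is Needed to Learn Semi-rigid Categorial Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marciniec proved that semi-rigid categorial grammars are learnable from functor-argument structures. We ask how far this input can be reduced. The learner receives strings, each with an annotation that depends only on its structure, and must identify the string language. We prove two lower bounds. A finite-state annotation must supply, in the worst case, linearly many bits per sentence on top of the complete bracketing. Over three or more words, any annotation that allows polynomial characteristic samples must also supply linearly many bits. Nevertheless, one bit per sentence, computable in polynomial time, makes the whole class learnable in the limit. From a sample polynomial in the size and thickness of the grammar, the learner even recovers the structures, up to finitely many.

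**Keywords** CATEGORIAL GRAMMAR, LEARNING, LOWER BOUND, GROUP TESTING

## 1 Introduction

The discovery procedure of Buszkowski and Penn (1990) takes functor-argument structures as its input. Kanazawa (1998) showed that for rigid and $k$-valued grammars the structures are dispensable, since these classes are learnable from strings. He also showed that for optimal grammars even the structures are not enough. Marciniec (2005, 2007) found a class between the rigid and the optimal grammars, the *semi-rigid* grammars, and proved it learnable from structures. This class puts no bound on the number of types of a word, so Kanazawa's passage to strings is not available. It is therefore natural to ask how much of the structure Marciniec's theorem needs.

Several kinds of input between strings and structures have been studied for other classes. Sakakibara (1992) learns reversible context-free grammars from unlabelled bracketings. Dudau-Sofronie et al. (2003) learn categorial grammars from strings whose words carry semantic types.

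The closest work is that of Charikar et al. (2026a,b) on short annotations. They prove that one bit per string makes any countable collection of infinite languages identifiable, and that no Borel assignment of such bits works for all collections. Their bit is chosen with knowledge of the target language. Our annotator sees only one structure, without types, and must give it the same value whichever grammar produced it. An ambiguous string then appears with the values of all its structures.

In this paper we prove three results about learning the string languages of semi-rigid grammars in this way.

- A *finite-state* annotation shows the complete bracketing, labels its nodes by means of a tree automaton, and reports how often each state occurs. If the class is learnable from it, then it takes exponentially many values on single bracketings. This holds already over one word (Theorem 8).
- Over three or more words, an *arbitrary* annotation needs $n-O(\log n)$ bits on some string of each odd length $n$ if the class is to have polynomial characteristic samples (Theorem 10).
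- There is a *one-bit* annotation, computable in polynomial time, from which the class is learnable. A sample polynomial in the size and thickness of the grammar determines the functorial language up to finitely many structures (Theorem 13).

A whole structure takes $O(n)$ bits beyond its string, so both lower bounds are tight up to a constant factor. The third result shows that neither the finite-state assumption nor the requirement on samples can be dropped. Its bit is an artificial one, built from the superimposed codes of Kautz and Singleton (1964).

## 2 Preliminaries

The notation follows Marciniec (2005). Fix a finite nonempty lexicon $V$. The set $\mathsf{FS}(V)$ of *structures* contains $V$, and it contains $(A_1,\dots,A_n)_i$ whenever $n\ge2$, $1\le i\le n$ and all $A_j$ are structures. Here $A_i$ is the *functor* and the other $A_j$ are *arguments*. A structure is *binary* if $n=2$ throughout. Its *yield* $y(A)$ is its string of atoms, and $|A|$ is the length of that string. Its *skeleton* is the bracketed string obtained by erasing the indices $i$.

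*Types* are structures over the *primitive types*, which are the variables and a constant $\mathsf S$. A *grammar* $G$ gives each $v\in V$ a finite set $I_G(v)$ of types. We write $\mathsf{Tp}(G)$ for the set of their subtypes, and $\mathsf{Tp}_a(G)$ for the subtypes that occur as arguments. The *size* of $G$ is $\|G\|=\sum_v\sum_{t\in I_G(v)}|t|$.

A *parse* labels the nodes of a structure with types. A leaf $v$ gets a type from $I_G(v)$. If a node $(A_1,\dots,A_n)_i$ gets $t_i$ and its arguments $A_j$ get $t_j$, then its functor gets $(t_1,\dots,t_n)_i$. A *sentence* is a structure that has a parse with $\mathsf S$ at the root. The sentences form the *functorial language* $\mathsf{FL}(G)$, and their yields form $\mathsf L(G)$. We consider only targets with nonempty languages.

A member of $\mathsf{Tp}(G)$ is *useless* if it occurs in no such parse. A grammar is *optimal* if it has no useless type and no word has two distinct unifiable types. The *thickness* $\theta(G)$ of an optimal grammar is the least $\theta$ such that each $t\in\mathsf{Tp}(G)$ is the type of a structure of length at most $\theta$. This is a usual parameter in sample bounds (cf. Yoshinaka (2008)), because even a shortest sentence can be exponential in $\|G\|$.

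A *shape* is a finite sequence of pairs $(n,i)$ as above. Two shapes are *incomparable* if neither is a prefix of the other. For a type $t$ put $t|\varepsilon=t$. If $t|\sigma=(t_1,\dots,t_n)_i$, put $t|\sigma(n,i)=t_i$. In all other cases the expression is undefined. The *shape of $t$* is the unique $\sigma$ for which $t|\sigma$ is primitive, and that primitive type is the *result* of $t$. In this notation Marciniec's definition reads as follows.

**Definition 1** An optimal grammar $G$ is *semi-rigid* if, for any two distinct types $t,t'$ of one word and any $\sigma$ for which $t|\sigma$ and $t'|\sigma$ are defined:

- (S1) $t|\sigma$ and $t'|\sigma$ are not both $\mathsf S$, and are not both variables;
- (S2) $t|\sigma$ and $t'|\sigma$ are not both in $\mathsf{Tp}_a(G)$.

**Proposition 1** *Let $G$ have no useless type, and let $\mathsf{Tp}_a(G)$ consist of variables. Suppose that any two distinct types of one word have incomparable shapes, unless one of them is a variable occurring in the other. Then $G$ is semi-rigid.*

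**Proof** Two such types are not unifiable, because of a clash in the first case and the occurs check in the second. They could violate (S1) or (S2) only if $t|\sigma$ and $t'|\sigma$ were both primitive. This is impossible, since their shapes differ. □

**Definition 2** An *annotation* is a function $\chi$ on $\mathsf{FS}(V)$. The *view* of $G$ is
$$\chi(G)=\{(y(A),\chi(A)):A\in\mathsf{FL}(G)\}.$$
A *learner* maps finite sequences of such pairs to grammars. It *learns $G$ from $\chi$* if, on every enumeration of $\chi(G)$ with repetitions allowed, it converges to a grammar $H$ with $\mathsf L(H)=\mathsf L(G)$. The annotation is *sufficient* if one learner learns all semi-rigid grammars over $V$ from it.

A finite set $D\subseteq\chi(G)$ is a *characteristic sample* for $G$ if the learner outputs a grammar for $\mathsf L(G)$ on every finite sequence from $\chi(G)$ that includes $D$.

These are the criteria of Gold (1967) and de la Higuera (1997), applied to views. Hypotheses need not be semi-rigid, and those of Marciniec's own learner are not always so. Our lower bounds hold even for noncomputable learners.

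## 3 Frames and Links

We first describe semi-rigid languages by local conditions. Proposition 2 isolates the use that Marciniec's proof makes of (S1) and (S2).

**Definition 3** An atom $v$ has the *frame* $(v,\varepsilon)$ and no *dependents*. If $A_i$ has the frame $(v,\sigma)$, then $(A_1,\dots,A_n)_i$ has the frame $(v,\sigma(n,i))$. Its dependents are, in order, $A_1,\dots,A_{i-1}$, the dependents of $A_i$, and $A_{i+1},\dots,A_n$.

The two components of a frame are the *head* and the *shape* of the structure. The number of dependents, which the frame determines, is the *valency*. The *phrases* of $A$ are $A$ itself and the phrases of its dependents, taken as occurrences. Those other than $A$ are *proper*.

Thus the proper phrases are exactly the argument nodes. Suppose that a structure of shape $\sigma$ is to have type $t$, and its dependents are to have types $t_1,\dots,t_k$. This determines the type of its head, which we denote by $\sigma[t;t_1,\dots,t_k]$.

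**Definition 4** Label each phrase of $A$ with its frame, and add a star to the label of $A$ itself. The *links* of $A$ are this starred label and all triples $(f,j,h)$ such that a phrase labelled $f$ has a $j$-th dependent labelled $h$. We write $\mathsf{lk}$ for the set of links of a structure or of a set of structures. For a set $R$ of links, put
$$\mathsf{Loc}(R)=\{A:\mathsf{lk}(A)\subseteq R\}.$$

**Proposition 2** *Let $G$ be semi-rigid, $g=\|G\|$ and $R=\mathsf{lk}(\mathsf{FL}(G))$. Then $\mathsf{FL}(G)=\mathsf{Loc}(R)$. The phrases of sentences have at most $g$ different frames, each of valency less than $g$, and $|R|\le3g^3$.*

**Proof** In a parse of a sentence, a phrase with frame $(v,\sigma)$ has type $t|\sigma$, where $t\in I_G(v)$ is the type of its head. This gives the numerical bounds.

If the phrase is the whole sentence, then $t|\sigma=\mathsf S$, and (S1) determines $t$. If it is proper, then $t|\sigma\in\mathsf{Tp}_a(G)$, and (S2) determines $t$. So the label $f$ of a phrase determines the type of its head, its own type $\mathrm{res}(f)$, and the types $\arg_j(f)$ of its dependents. Each triple $(f,j,h)\in R$ satisfies $\arg_j(f)=\mathrm{res}(h)$.

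If $\mathsf{lk}(A)\subseteq R$, induction now shows that each phrase of $A$ with label $f$ has type $\mathrm{res}(f)$. Hence $A$ has type $\mathsf S$. The other inclusion is immediate. □

For each nonempty string $w$, let $w^\circ$ be $w$ itself if $|w|=1$, and $(w_1,\dots,w_n)_1$ otherwise.

**Proposition 3** *From a finite set $R$ of links and a finite set $W$ of nonempty strings one can construct, in polynomial time, a grammar $H(R,W)$ whose functorial language is $\mathsf{Loc}(R)\cup\{w^\circ:w\in W\}$.*

**Proof** Take variables $x_{f,j}$. For each starred label $f=(v,\sigma)^*$ in $R$, of valency $k$, give $v$ the type $\sigma[\mathsf S;x_{f,1},\dots,x_{f,k}]$. For each $(f,j,h)\in R$, where $h=(v,\sigma)$ has valency $k$, give $v$ the type $\sigma[x_{f,j};x_{h,1},\dots,x_{h,k}]$.

All arguments are primitive, so in a sentence every phrase has the same shape as the type of its head. Reading a parse from the root down shows that the sentences are exactly the members of $\mathsf{Loc}(R)$.

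For each $w\in W$, give the dependents of $w^\circ$ distinct new variables, and give its head the corresponding type with result $\mathsf S$. This adds exactly the sentence $w^\circ$. □

Collecting links is the usual way to learn locally testable tree languages (Knuutila 1993). Here it gives the following baseline.

**Corollary 4** *With complete structures as input, the learner $D\mapsto H(\mathsf{lk}(D),\emptyset)$ has a characteristic sample of at most $3\|G\|^3$ structures for each semi-rigid $G$.*

If the size of samples does not matter, one number per sentence is enough.

**Proposition 5** *The annotation that gives the largest valency of a phrase of $A$ is sufficient.*

**Proof** After $i$ examples, let $k$ be the largest valency seen. List, in a fixed order, the finitely many grammars $H(R,\emptyset)$ in which all frames of $R$ have valency at most $k$. Retain those that generate all strings seen. Output the first whose set of strings of length at most $i$ is minimal under inclusion among those retained.

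Eventually $k$ is constant, and by Proposition 2 the list contains a grammar for $\mathsf L(G)$. For large $i$ the retained grammars are those whose languages include $\mathsf L(G)$, and inclusion up to length $i$ agrees on the list with true inclusion. The output is then constant and correct. □

## 4 Finite-state Annotations

**Example 1** Compare the grammar $b\mapsto\mathsf S$, $a\mapsto\mathsf S\backslash\mathsf S$ with the grammars
$$a\mapsto x,\qquad b\mapsto \mathsf S,\ \mathsf S/x,\ (\mathsf S/x)/x,\ \dots$$
that give $b$ finitely many of the types listed. All are semi-rigid. The first has the skeletons $b$, $(b,a)$, $((b,a),a)$, and so on. The others have the finite initial segments of this sequence. By Gold's argument, skeletons are not sufficient.

A finite automaton can separate these grammars by checking whether $b$ is the head of the sentence. We show that a similar example can be built against any automaton that does not reveal linearly many bits.

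Fix $a\in V$. Until the end of the proof of Theorem 8, structures are binary and over $\{a\}$. An *automaton* has a finite set $Q$ of states, subsets of leaf states and of accepting states, and transitions $(q_1,q_2)_i\to q$. A *run* labels the nodes with states in accordance with the leaf states and transitions. It is *accepting* if the root state is accepting.

**Definition 5** A *tagger* is an automaton that has exactly one accepting run on every structure, together with a function $\lambda$ on $Q$. Let $\mathrm{tag}(A)$ be the skeleton of $A$ with each node labelled by the $\lambda$-value of its state in that run. Let $\mathrm{cnt}(A)\in\mathbb N^Q$ count the nodes in each state. An annotation is *finite-state* if, for some tagger, it equals $(\mathrm{tag}(A),\mathrm{cnt}(A))$ on all binary structures over $\{a\}$. Its other values are unrestricted.

A *context* is a structure with one leaf replaced by a hole $\square$. We write $AX$ for the context $X$ with $A$ in its hole, where $A$ is a structure or a context. Products are thus read from the bottom up. The *path* of a context runs from its hole to its root.

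A context is *straight* if the hole is its head, that is, if no node of its path is an argument. Its shape is then defined as for structures. We use the contexts
$$\ell=(a,\square)_2,\qquad r=(\square,a)_1,\qquad r'=(\square,a)_2.$$
The first two are straight. The third is not, but it has the same skeleton as $r$. A *loop at $p$* is a context together with a run in which the hole and the root both have state $p$.

**Proposition 6** *Let an automaton accept every structure. Then there are a state $p$, a structure $T$ and contexts $X,Y,C$ such that:*

1. *$T$ has a run with root state $p$, the contexts $X$ and $Y$ are loops at $p$, and $C$ has an accepting run with $p$ at the hole.*
2. *$X$ and $Y$ have the same skeleton. For each state, their runs have equally many leaves in that state and equally many inner nodes in that state.*
3. *$Y$ is straight and $X$ is not.*
4. *As products, $X$ and $Y$ begin with a straight context $Z_1$, and $C$ begins with a straight context $Z_2$, where $Z_1$ and $Z_2$ have incomparable shapes.*

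**Proof** A context induces a relation between hole states and root states, and products induce compositions. Write $\equiv$ for equality of these relations. Choose $\omega\ge1$ such that the $\omega$-th power of every relation on $Q$ is idempotent, and put $N=|Q|+1$.

Call a state *good* if it has two straight loops $Z_1,Z_2$ of incomparable shapes, and two loops $E,F$ with the same skeleton, of which $F$ is straight and $E$ is not.

For a structure $B$, put
$$Z=\bigl(\ell^\omega\, r\,(B,\square)_2\bigr)^\omega .$$
Then $ZZ\equiv Z\equiv\ell^\omega Z$. Both $Z$ and $\ell^\omega Z$ are straight, and their shapes differ at position $\omega+1$. Obtain $Z'$ from $Z$ by changing its first factor $r$ to $r'$, and put
$$B^+=a\,(Z^NZ')^N.$$

Consider any run on $B^+$. In each block $Z^N$, some state repeats at the boundaries of the factors. Two of the $N$ blocks have the same repeated state $p$. A positive power of $Z$ is thus a loop at $p$ within the given run. It follows that $Z$, $\ell^\omega Z$ and all positive powers of $Z$ admit loops at $p$.

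Between occurrences of $p$ in the two blocks lies a loop $E$. It is a product of factors $Z$ and at least one factor $Z'$. Changing every $Z'$ to $Z$ gives a straight loop $F$ with the same skeleton. So $p$ is good. Moreover, the given run contains a straight loop at $p$ with a copy of $B$ off its path.

Write $p\rightsquigarrow q$ if some straight loop at $p$ has a node in state $q$ off its path. This relation is transitive, because a loop at $q$ can be inserted at that node.

Let $B_0=a$ and $B_{j+1}=B_j^+$, and take an accepting run on $B_N$. Apply the preceding argument to $B_N$, then to the copy of $B_{N-1}$ that it provides, and so on. We obtain good states
$$p_N\rightsquigarrow p_{N-1}\rightsquigarrow\dots\rightsquigarrow p_1,$$
all occurring in the accepting run. Two of them coincide, so one of them, say $p$, satisfies $p\rightsquigarrow p$.

Let $Z_1,Z_2,E,F$ witness that $p$ is good. Let $K$ be a straight loop at $p$ with a node in state $p$ off its path. Let $K[E]$ and $K[F]$ result from inserting $E$ and $F$ at that node. Put
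$$X=Z_1\,E\,K[F],\qquad Y=Z_1\,F\,K[E].$$
These loops have the same skeleton and are assembled from the same four runs, so (2) holds. Condition (3) follows from the choice of $E$ and $F$. Finally, split the accepting run at an occurrence of $p$, writing $B_N=TC_0$, and put $C=Z_2C_0$. This gives (1) and (4). □

To obtain semi-rigid grammars from these contexts, we need many heads that differ in shape but look alike to the tagger. A *stem of height $d\ge1$* is a structure $aU$ with $U\in\{\ell,r\}^d$. All its dependents are atoms. Distinct stems of the same height have incomparable shapes.

Delete from the tagger all states that occur in no accepting run. A structure then has at most one run with a given root state, since two such runs would extend to two accepting runs on one structure. The *profile* of a stem is the partial function that sends $q$ to the vector of state counts of its run with root state $q$.

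**Proposition 7** *There is a set $Q_0\subseteq Q$ such that, for every $M$, some $M$ distinct stems have the same height and the same profile, with domain $Q_0$.*

**Proof** There are $2^d$ stems of height $d$. Each has $2d+1$ nodes, so they have at most $(1+(2d+2)^{|Q|})^{|Q|}$ profiles. Hence arbitrarily large sets of stems share a height and a profile. One of the finitely many domains occurs for arbitrarily large sets. □

**Theorem 8** *Let $\chi$ be a sufficient finite-state annotation. There is $\epsilon>0$ such that, for every large $n$, it takes at least $2^{\epsilon n}$ values on the structures with some one skeleton of length at most $n$.*

**Proof** Take $Q_0$ from Proposition 7. Form a second automaton from the tagger by making $Q_0$ the set of leaf states. It accepts every structure: substitute for each leaf a stem whose profile has domain $Q_0$, and restrict the tagger's accepting run. Apply Proposition 6 to this automaton.

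Now replace the atoms of $T$, $X$ and $C$ by pairwise distinct stems of one height and one profile with domain $Q_0$. In $Y$, put the same stems as in $X$ at the same positions. We keep the names $T,X,Y,C$.

The runs extend to runs of the tagger. The loops $X$ and $Y$ still have the same skeleton. They also have the same state counts, because a former leaf in state $q$ contributes the same vector whichever stem replaces it.

For each $m$, the $2^m$ structures $TUC$ with $U\in\{X,Y\}^m$ therefore share a skeleton and a value of $\mathrm{cnt}$. Their unique accepting runs are assembled from the four fixed runs. If the $\lambda$-labels of $X$ and $Y$ differ at some node, these structures have $2^m$ different tags. Their length is linear in $m$, so the theorem follows.

Suppose instead that the labels agree. Put
$$A_m=TX^mC,\qquad A'_m=TY^mC\qquad(m\ge1).$$
Then $y(A_m)=y(A'_m)$ and $\chi(A_m)=\chi(A'_m)$. We construct semi-rigid grammars $G$ and $G_k$, for $k\ge1$, with
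$$\mathsf{FL}(G)=\{A_m:m\ge1\},\qquad \mathsf{FL}(G_k)=\{A'_1,\dots,A'_k\}.\tag{1}$$

*Construction of $G$.* Give the dependents inside all stems one variable $x$. Give every other argument node $\mu$ of $T$, $X$ and $C$ its own variable $x_\mu$, shared by all its copies. Give the root of $A_m$ the type $\mathsf S$. The holes of $X$ and $C$ are functors, so every phrase of $A_m$ now has a type. This determines a parse of $A_m$. Let $G$ give $a$ all types found at the leaves of these parses.

Each complex type belongs to the head of a stem. It contains $x$, and its shape begins with the shape of that stem. Types belonging to different stems therefore have incomparable shapes.

Let $\nu$ be the lowest argument node on the path of $X$, which exists because $X$ is not straight. There are three kinds of stem.

- A stem that heads neither $T$ nor $X$ heads a phrase whose root and dependents are nodes of its own piece $T$, $X$ or $C$. It contributes one type.
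- The stem that heads $T$ heads the phrase at $\nu$ in the lowest copy of $X$. It contributes one type, with result $x_\nu$.
- The stem that heads $X$ heads a phrase that continues either into the next copy of $X$ or into $C$. It contributes two types, the first with result $x_\nu$. After a common prefix, their shapes continue with those of $Z_1$ and $Z_2$, so they are incomparable.

Thus $G$ is finite. It has no useless type by construction, and it is semi-rigid by Proposition 1.

Every primitive type of $G$ other than $x_\nu$ is the result of exactly one of its types. When a parse is built downwards from $\mathsf S$, the only choice therefore arises at $x_\nu$. There one either continues with another copy of $X$ or finishes with $T$. This proves the first equation in (1).

*Construction of $G_k$.* Treat $A'_1,\dots,A'_k$ in the same way, with $Y$ in place of $X$. Since $Y$ is straight, every stem except the one that heads $T$ contributes one type.

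That stem contributes one type for each $m\le k$. Its shape begins with the shape of $T$, then $m$ copies of the shape of $Y$, then the shape of $Z_2$. The shape of $Y$ begins with that of $Z_1$, so these $k$ shapes are pairwise incomparable. Hence $G_k$ is semi-rigid by Proposition 1. The only choice in building a parse is among these $k$ types, which proves the second equation in (1).

The views $\chi(G_k)$ form an increasing chain with union $\chi(G)$. A learner that learns every $G_k$ can be shown $\chi(G_1)$ until it outputs a grammar for $\mathsf L(G_1)$, then $\chi(G_2)$ until it outputs one for $\mathsf L(G_2)$, and so on. The result is an enumeration of $\chi(G)$ on which it does not converge. This contradicts sufficiency. □

**Corollary 9** *No annotation is sufficient if it consists only of the skeleton and finitely many items of the following kinds, each defined in monadic second-order logic over the structure:*

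- *the truth value of a closed formula;*
- *the number of nodes that satisfy a formula;*
- *the positions of the nodes that satisfy a formula, provided their number is bounded.*

**Proof** By Thatcher and Wright (1968), a deterministic bottom-up automaton recognizes the binary structures whose nodes are correctly labelled with the truth values of all the formulas. Guessing these labels, and recording them in the states, gives an automaton with exactly one accepting run on each structure. Let $\lambda$ display only the formulas of the third kind.

The pair $(\mathrm{tag},\mathrm{cnt})$ takes polynomially many values on each skeleton. Extend it by the identity to the rest of $\mathsf{FS}(V)$. By Theorem 8 the result is not sufficient. The given annotation is a function of it, so it is not sufficient either. □

So the single maximum in Proposition 5 achieves what the whole bracketing and finitely many such counts cannot. Theorem 8 is tight up to $\epsilon$, because a tagger can mark the functor nodes and thereby display the whole structure.

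## 5 Characteristic Samples

We now allow any annotation, computable or not.

**Theorem 10** *Let $|V|\ge3$ and let $n$ be odd. Suppose that $\chi$ takes at most $\kappa$ values on the structures with any one yield of length $n$, where $8n\kappa\le2^n$. Then there is a semi-rigid grammar $G$, with a finite language, size $n+3$ and thickness $n$, that has the following property. For any learner that learns all semi-rigid grammars from $\chi$, every characteristic sample for $G$ has more than*
$$\sqrt{\frac{2^n}{8n\kappa}}$$
*elements.*

**Proof** Let $a,b,c$ be distinct words and write $n=2m+1$. Let $\Sigma$ be the set of shapes made of $m$ pairs $(2,1)$ and $m$ pairs $(2,2)$. Then
$$|\Sigma|=\binom{2m}{m}\ge\frac{2^{n-1}}n\ge4\kappa .$$
Let $k$ be the largest integer with $4^k\kappa\le|\Sigma|$. Then $1\le k<m$, and $2^k$ exceeds the bound in the theorem.

For $\sigma\in\Sigma$ and $u\in\{a,b\}^k$, let $A(\sigma,u)$ be the structure with frame $(c,\sigma)$, atomic dependents and yield $uc^{n-k}$. Call $\sigma$ *rare for $u$* if fewer than $2^k$ shapes $\sigma'\in\Sigma$ satisfy $\chi(A(\sigma',u))=\chi(A(\sigma,u))$.

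Fewer than $\kappa2^k$ shapes are rare for a given $u$. Hence fewer than $\kappa4^k\le|\Sigma|$ are rare for some $u$. Fix a shape $\sigma$ that is rare for no $u$, and let $G$ be
$$a\mapsto x,\qquad b\mapsto x,\qquad c\mapsto z,\ \ \sigma[\mathsf S;\underbrace{x,\dots,x}_k,z,\dots,z].$$
It is semi-rigid by Proposition 1 and has the stated size and thickness. Its sentences are the $2^k$ structures $A(\sigma,u)$.

For each $u$, at least $2^k$ shapes give the same annotation as $\sigma$. We can therefore choose, one after another, pairwise distinct shapes $\sigma_u\in\Sigma$ with
$$\chi(A(\sigma_u,u))=\chi(A(\sigma,u)).$$
For a nonempty set $U\subseteq\{a,b\}^k$, define $G_U$ as follows. Each of the words $a,b$ that occurs in $U$ gets its own variable $x_a$ or $x_b$. The word $c$ gets $z$ and the types
$$\sigma_u[\mathsf S;x_{u_1},\dots,x_{u_k},z,\dots,z]\qquad(u\in U).$$
Distinct members of $\Sigma$ are incomparable, so $G_U$ is semi-rigid by Proposition 1. Its sentences are the $A(\sigma_u,u)$ with $u\in U$. Thus every nonempty subset of $\chi(G)$ is the view of a semi-rigid grammar.

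Suppose that a characteristic sample for $G$ omits the string $uc^{n-k}$, and put $U=\{a,b\}^k\setminus\{u\}$. An enumeration of $\chi(G_U)$ stays inside $\chi(G)$ and eventually includes the sample. From then on the learner outputs grammars for $\mathsf L(G)\ne\mathsf L(G_U)$, a contradiction. So the sample has all $2^k$ elements. □

In particular, samples polynomial in size and thickness require $\log_2\kappa\ge n-O(\log n)$ for odd $n$. By Corollary 4, $O(n)$ bits do give samples of polynomially many sentences.

## 6 One Bit

The bit constructed below answers a question of the form "does this structure contain a link from a given set?" The length of the structure selects the set. A positive answer does not say which link was present, and one string may have many structures. However, a semi-rigid grammar has few links, so we can recover them by group testing.

**Definition 6** A structure is *recursive* if it has two proper phrases with the same frame, one strictly inside the other. Let $R(G)$ be the set of links of the recursive sentences of $G$. A semi-rigid grammar is *recurrent* if every link of its sentences occurs in infinitely many sentences.

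**Proposition 11** *Let $G$ be semi-rigid, $g=\|G\|$ and $\tau=11g^2\theta(G)$.*

1. *$\mathsf{Loc}(R(G))$ is a cofinite subset of $\mathsf{FL}(G)$. The two sets are equal if $G$ is recurrent.*
2. *Let $e\in R(G)$. Every interval of at least $\tau$ integers, all at least $\tau$, contains the length of a recursive sentence with the link $e$.*

**Proof** (1) The inclusion follows from Proposition 2. In a nonrecursive sentence, valencies are less than $g$ and chains of nested proper phrases have length at most $g$. So there are finitely many such sentences. All other sentences belong to $\mathsf{Loc}(R(G))$. A link that occurs in infinitely many sentences occurs in a recursive one, which gives the second claim.

(2) Let $A$ be a shortest recursive sentence with the link $e$. Let $P$ and $P'$ be proper phrases with the same frame, with $P'$ strictly inside $P$.

In the tree of phrases, mark the root, $P$, $P'$ and the phrases that exhibit $e$. They lie on two paths from the root. Mark also the phrase where these paths part, if they do. The union of the paths consists of at most six marked phrases and at most five chains of unmarked ones.

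No frame repeats within one chain. Otherwise we could replace the upper phrase by the lower one and, by Proposition 2, obtain a shorter recursive sentence with the link $e$. So the union has at most $5g+6$ phrases.

Each dependent of these phrases that lies outside the union has length at most $\theta(G)$, since it could be replaced by a shortest structure of the same type. Hence $|A|\le(5g+6)g\theta(G)\le\tau$.

Now repeat the part of $A$ between $P$ and $P'$. This preserves the set of links. It gives recursive sentences of all lengths $|A|+jd$ with $j\ge0$, where $d=|P|-|P'|$ and $1\le d\le\tau$. This progression meets every interval of the stated kind. □

Encode links injectively as binary words ending in $1$, so that encoding and decoding take polynomial time. Writing numbers in unary gives codes of length $O(\|G\|)$ for the links of a semi-rigid $G$. A link *fits* $k$ if its code has length at most $k$. Its *$k$-code* is then its code padded with zeros to length $k$.

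**Definition 7** For $k=1,2,4,\dots$, let $q$ be the least prime greater than $k^2$. By Bertrand's postulate, $q\le2k^2$. A *$k$-test* is a tuple $(k,l,\xi,\eta)$ with $1\le l\le k$ and $\xi,\eta\in\mathbb F_q$. For a binary word $u=u_1\dots u_l$ with $1\le l\le k$, put
$$\gamma_k(u)=\Bigl\{\Bigl(k,\,l,\,\xi,\,\sum_{i=1}^l u_i\xi^{i-1}\Bigr):\xi\in\mathbb F_q\Bigr\}.$$
For a set $R$ of links, let $\Gamma_k(R)$ be the union of the sets $\gamma_k(u)$, where $u$ ranges over the nonempty prefixes of the $k$-codes of those links in $R$ that fit $k$. Put $\Gamma(R)=\bigcup_k\Gamma_k(R)$.

For fixed $l$, this is the code of Kautz and Singleton (1964). Testing all prefixes is a familiar way to make decoding efficient (cf. Cormode and Muthukrishnan (2005)).

**Proposition 12**

1. *If $|R|\le k$, all links of $R'$ fit $k$, and $\Gamma_k(R')\subseteq\Gamma_k(R)$, then $R'\subseteq R$.*
2. *There is a decoder that, given $k$ and a set $O$ of $k$-tests, runs in time polynomial in $k$ and either fails or returns a set $R'$ of links. A returned set has at most $k$ members, all fitting $k$, and satisfies $\Gamma_k(R')\subseteq O$.*
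3. *If $|R|\le k$ and all links of $R$ fit $k$, then on $\Gamma_k(R)$ the decoder returns $R$.*

**Proof** Suppose that $|R|\le k$ and $\gamma_k(u)\subseteq\Gamma_k(R)$. We claim that $u$ is a prefix of the $k$-code of a link in $R$. Distinct binary words of the same length $l\le k$ define distinct polynomials, which agree at no more than $k-1$ points. If the claim failed, $\Gamma_k(R)$ would contain at most $k(k-1)<q$ of the $q$ members of $\gamma_k(u)$. This proves the claim, and its case $|u|=k$ gives (1).

The decoder starts with $U_0=\{\varepsilon\}$ and computes, for $l=1,\dots,k$,
$$U_l=\{u\in U_{l-1}\{0,1\}:\gamma_k(u)\subseteq O\}.$$
It fails as soon as $|U_l|>k$. It also fails if some member of $U_k$ is not a $k$-code. Otherwise it returns the links coded in $U_k$. This gives (2).

Under the assumptions of (3), the claim shows that $U_l$ is exactly the set of prefixes of length $l$ of the $k$-codes of $R$. So the decoder returns $R$. □

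List all tests lexicographically. Cut the positive integers into consecutive intervals, one for each test in this order, giving $k$ integers to each $k$-test. Let $\mathrm{test}(n)$ be the test whose interval contains $n$.

The $k$-tests together occupy $k^2q^2$ integers, a number between $4k^2$ and $4k^6$. It follows that every integer given to a $k$-test lies between $k$ and $5k^6$.

**Definition 8** Put $\beta(A)=1$ if $A$ is recursive and $\mathrm{test}(|A|)\in\Gamma(\mathsf{lk}(A))$. Otherwise put $\beta(A)=0$.

This bit depends on $A$ alone and is computable in time polynomial in $|A|$.

**Theorem 13** *There is a learner that learns every semi-rigid grammar from $\beta$. Its output depends only on the set of examples seen and is computed in time polynomial in their total length.*

*Moreover, every semi-rigid $G$ has a sample $D_0\subseteq\beta(G)$, of total length polynomial in $\|G\|$ and $\theta(G)$, with the following property. On every finite $D$ with $D_0\subseteq D\subseteq\beta(G)$, the output $H$ satisfies $\mathsf L(H)\subseteq\mathsf L(G)$, and $\mathsf{FL}(H)$ differs from $\mathsf{FL}(G)$ in finitely many structures. If $G$ is recurrent, then $\mathsf{FL}(H)=\mathsf{FL}(G)$.*

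**Proof** Given $D$, the learner forms
$$O=\{\mathrm{test}(|w|):(w,1)\in D\}.$$
Let $O_k$ be the set of $k$-tests in $O$. The learner runs the decoder on $O_k$ for $k=1,2,4,\dots$, up to the greatest length of a string in $D$. It selects the first returned set $R'$ with $O\subseteq\Gamma(R')$, or $R'=\emptyset$ if there is none.

It then outputs $H(R',W)$, where $W$ is the set of strings in $D$ that $H(R',\emptyset)$ does not generate. Context-free parsing finds $W$ in polynomial time, so the whole computation is polynomial.

Let $R=R(G)$. By the definition of $\beta$, every $D\subseteq\beta(G)$ satisfies
$$O\subseteq\Gamma(R).\tag{2}$$
Let $K$ be the least power of two such that $K\ge|R|$, $K\ge\tau$ and all links of $R$ fit $K$. By Propositions 2 and 11, $K$ is polynomial in $\|G\|$ and $\theta(G)$.

Consider a test in $\Gamma_K(\{e\})$, where $e\in R$. By Proposition 11(2), its interval contains the length of a recursive sentence with the link $e$. That sentence has bit $1$. Let $D_0$ contain one such example for each test in $\Gamma_K(R)$. It has at most $2K^4$ strings, each of length at most $5K^6$.

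Let $D_0\subseteq D\subseteq\beta(G)$. We show that the learner selects $R$. If $R=\emptyset$, then $O=\emptyset$ by (2), and this is immediate.

Otherwise $D$ contains a string of length at least $K$, and $O_K=\Gamma_K(R)$. At $K$ the decoder returns $R$, which meets the selection condition by (2). So the learner selects a set $R'$ at some $k\le K$.

We have $|R'|\le k\le K$ and
$$\Gamma_K(R)=O_K\subseteq\Gamma_K(R').$$
Proposition 12(1) gives $R\subseteq R'$, and in particular $|R|\le k$. We also have
$$\Gamma_k(R')\subseteq O_k\subseteq\Gamma_k(R).$$
A second application of Proposition 12(1) gives $R'\subseteq R$.

The output is therefore $H(R,W)$, where $W$ is a subset of the finite set $\mathsf L(G)\setminus y[\mathsf{Loc}(R)]$. Propositions 3 and 11(1) give all the assertions about $H$. On an enumeration of $\beta(G)$, both $D_0$ and this finite set eventually appear. From then on the output is constant and generates $\mathsf L(G)$. □

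By Corollary 9, strings alone are not sufficient, so one bit is the exact minimum. Over three or more words, Theorem 10 shows that $D_0$ cannot in general be made to give the exact string language while remaining polynomial. Finally, the finite error in the functorial language cannot be removed even in the limit.

**Proposition 14** *Suppose that, for every semi-rigid $G$, a learner converges on every enumeration of $\chi(G)$ to a grammar with functorial language $\mathsf{FL}(G)$. Then, for each $a\in V$ and $n\ge2$, the annotation $\chi$ takes at least $2^{n-1}$ values on the structures with yield $a^n$.*

**Proof** There are $2^{n-1}$ stems of height $n-1$, all with yield $a^n$. A stem of shape $\sigma$ is the only sentence of the grammar
$$a\mapsto x,\ \ \sigma[\mathsf S;x,\dots,x],$$
which is semi-rigid by Proposition 1. If two stems had the same annotation, two of these grammars would have the same view and different functorial languages. □
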